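# Quantum Multiplicative Weights with Limited Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when the learner reads the experts' past gains through quantum queries. We give an algorithm that reproduces the predictions of Hedge over $n$ experts and $T$ rounds, against an adaptive adversary. At the standard learning rate it takes amortized time $\tilde O(\sqrt n)$ per round. As a consequence, an $\varepsilon$-equilibrium of an $m\times n$ zero-sum game can be found in time $\tilde O(\sqrt{m+n}/\varepsilon^2)$, improving on $\tilde O(\sqrt{m+n}/\varepsilon^{2.5})$.

We prove that these bounds are optimal up to logarithmic factors once the dimensions exceed roughly $T$ and $1/\varepsilon^2$, respectively. This answers questions of Bouland et al. (2023).

## 1. Introduction

The Hedge algorithm repeatedly picks one of $n$ experts, with probability exponential in the expert's cumulative gain. It is a basic tool in online learning, boosting and the solution of games.

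A classical implementation looks at all $n$ gains in every round. A quantum computer can search $n$ items in $\sqrt n$ steps. However, a learner that skips most experts cannot store their cumulative gains, and must estimate them afresh from the history. So far this has cost a polynomial factor in the horizon, or equivalently in the accuracy.

For zero-sum games, Bouland et al. (2023) reduced this factor to $\varepsilon^{-1/2}$ and raised the following question: *can the quadratic saving in the dimension be obtained at no cost in the accuracy?* They asked in particular whether the underlying task, dynamic Gibbs sampling, can be performed in time $\tilde O(\sqrt n)$ per round. They also asked for the optimal query complexity of both problems.

We show that the factor can be removed. Table 1 lists our bounds, where $\eta\in[1/T,1]$ is the learning rate.

| Problem | New bound | Previous bound |
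|:--|:-:|:-:|
| $T$ dynamic Gibbs samples | $T+\eta T\sqrt{nT}$ | $T+(\eta T)^{3/2}\sqrt{nT}$ |
| Regret $\tilde O(\sqrt T)$ | $T\sqrt n$ | $T^{5/4}\sqrt n$ |
| Zero-sum games | $\sqrt{m+n}/\varepsilon^{2}$ | $\sqrt{m+n}/\varepsilon^{2.5}$ |
| Coarse correlated equilibria, $\nu$ players | $\nu\sqrt n/\varepsilon^2$ | $\nu\sqrt n/\varepsilon^{2.5}$ |

Table 1. Total time (queries in the last row), up to logarithmic factors. Preprocessing costs of previous algorithms are omitted.

We also prove matching lower bounds for the first three rows when the dimensions are large.

Our approach has a parallel in regression with limited attribute observation. To estimate a nonlinear function of an inner product, Hazan & Koren (2012) let the number of observed attributes be random. An expensive term is evaluated with geometrically small probability and is divided by that probability, so the estimate remains unbiased. If we regard an expert's history as an example and its gains as attributes, our estimate of its weight has a similar form.

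Two difficulties arise. Quantum search pays for the second moment of the observation budget. Moreover, the estimate serves as an acceptance probability, so it must remain bounded. We handle both by letting the probability of looking further depend on what has been seen.

The key observation is that an expert that has never been played must have had small total probability. Up to a logarithm, its current probability is therefore at most the *ratio* between its current probability and its total over any recent window. This ratio does not involve the expert's distant past, so it is cheap to observe. We show that it is also small on average.

### 1.1. Related work

Grigoriadis & Khachiyan (1995) solve zero-sum games classically in time $\tilde O((m+n)/\varepsilon^2)$. Quantum algorithms with dimension dependence $\sqrt{m+n}$ have had accuracy dependence $\varepsilon^{-4}$ (Li et al., 2019), $\varepsilon^{-3}$ (van Apeldoorn & Gilyén, 2019) and $\varepsilon^{-2.5}$ (Bouland et al., 2023; Gao et al., 2023). The first three previous bounds in Table 1 follow from Bouland et al., and the last is due to Li et al. (2025). Rebentrost et al. (2021) studied quantum versions of Hedge. Hamoudi (2022) treated repeated sampling from a fixed distribution.

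The strongest earlier lower bound for games that we know is $\Omega(\sqrt{\max\{m,n\}\min\{m,n,1/\varepsilon\}})$ (Senge, 2026; arXiv:2612.39580). The latter preprint also gives an algorithm with accuracy dependence better than $\varepsilon^{-2}$. By Theorem 2.2, such an algorithm can improve on ours by more than logarithmic factors only when a dimension is below roughly $1/\varepsilon^2$.

The random-budget estimator of Hazan & Koren builds on Cesa-Bianchi et al. (2011).

Several of our tools are borrowed. The recursion in Lemma 3.5 is variable-time amplitude amplification (Ambainis, 2012), in the form of Ambainis et al. (2023). Obtaining Gaussian error from a random grid is known as layered quantization (Hegazy & Li, 2022). Dyadic partial sums are standard in continual counting (Dwork et al., 2010). The summation in Lemma 3.4 resembles the analysis of online leverage scores (Cohen et al., 2016).

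## 2. Setting and Result Statement

### 2.1. Experts, sampling and games

There are $n\ge2$ experts and $T\ge2$ rounds. In round $t$ the learner outputs $j_t\in[n]$, and then a gain vector $\mathbf g_t\in[-1,1]^n$ becomes available. For $\eta\in(0,1]$, let

$$\phi_t[j]=\eta\sum_{s<t}\mathbf g_s[j],\qquad Z_t=\sum_{j=1}^n e^{\phi_t[j]},\qquad \mathbf p_t[j]=e^{\phi_t[j]}/Z_t .$$

Hedge draws $j_t$ from $\mathbf p_t$. The adversary may choose the gains as a function of the learner's outputs, but does not see its internal state. We consider three tasks.

- **Dynamic Gibbs sampling with error $\delta$.** For every adversary, the law of the whole transcript $(j_t,\mathbf g_t)_{t\le T}$ must be within total variation distance $\delta$ of its law under Hedge.
- **Regret minimization.** Here $\mathbf g_t$ is chosen without seeing $j_t$. The regret is $\max_j\sum_t\mathbf g_t[j]-\sum_t\mathbf g_t[j_t]$.
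- **Zero-sum games.** Given $A\in[-1,1]^{m\times n}$ with $m,n\ge 2$, output classical descriptions of distributions $\mathbf x,\mathbf y$ with $\max_j(\mathbf x^\top A)[j]-\min_i(A\mathbf y)[i]\le\varepsilon$. Such a pair is an $\varepsilon$-equilibrium.

We use the standard model for these problems. Entries of past gain vectors, or of $A$, can be queried in superposition. The learner has a classical memory that it can read in superposition. Time counts queries, memory accesses, gates and classical operations. Real arithmetic, rotations, and uniform and Gaussian sampling are treated as exact. The notation $\tilde O$ hides factors polylogarithmic in $m,n,T,1/\varepsilon,1/\delta$.

We need two facts from Brassard et al. (2002).

**Amplitude estimation.** The mean of a list of numbers in $[-1,1]$, given by an oracle, can be estimated within $\alpha$ with failure probability $\delta_0$ using $O((1+1/\alpha)\log(1/\delta_0))$ queries. The time is larger by a polylogarithmic factor.

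**Amplitude amplification.** Suppose a circuit prepares a state whose flagged component has squared norm $a$. One amplification step uses the circuit or its inverse three times, together with two reflections, and multiplies that component by $3-4a$. Given $a_0\le1$, a procedure with $O(\log(1/\delta_0)/\sqrt{a_0})$ uses obtains a flagged outcome with probability at least $1-\delta_0$ whenever $a\ge a_0$. For every $a$, amplification preserves the law of the outcome conditioned on the flag.

### 2.2. Limitations on quantum learners

In the next two theorems, $C$ is a sufficiently large absolute constant.

**Theorem 2.1.** *Let $n\ge T$ and $C\ln n/T\le\eta\le1$. Dynamic Gibbs sampling with error $1/10$ requires $\Omega(\eta T\sqrt{nT}/\ln^{3/2}n)$ queries.*

**Theorem 2.2.** *Let $\varepsilon\le1/16$ and $\min\{m,n\}\ge C\varepsilon^{-2}\ln^5(m+n)$. Finding an $\varepsilon$-equilibrium with probability $2/3$ requires*

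$$\Omega\left(\frac{\sqrt{m+n}}{\varepsilon^2\ln^{3/2}(m+n)}\right)$$

*queries.*

Both are proved in Section 5.

### 2.3. Our algorithmic results

**Theorem 2.3.** *Dynamic Gibbs sampling with error $\delta$ can be performed in total time*

$$\tilde O\big(T+(1+\eta T)\sqrt{nT}\big).$$

For $\eta=\tilde\Theta(T^{-1/2})$ this is $\tilde O(\sqrt n)$ per round. The guarantee is amortized over the run, which suffices for our applications. Bouland et al. also bound the worst-case time of an individual sample.

**Theorem 2.4.** *Each of the following can be done with probability at least $1-\delta$.*

1. *Attain regret $O(\sqrt{T\log(n/\delta)})$ in time $\tilde O(T\sqrt n)$.*
2. *Find an $\varepsilon$-equilibrium of a zero-sum game in time $\tilde O(\sqrt{m+n}/\varepsilon^2)$.*
3. *Find an $\varepsilon$-coarse correlated equilibrium of a game with $\nu$ players, $n$ actions each and payoffs in $[-1,1]$, using $\tilde O(\nu\sqrt n/\varepsilon^2)$ payoff queries. Here $\tilde O$ also hides logarithms of $\nu$.*

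## 3. An algorithm for dynamic Gibbs sampling

We may assume $\eta\ge1/T$, since otherwise we can scale the gains by $\eta T$ and use the rate $1/T$. Fix $\delta_0=(\delta/nT)^{C_0}$ for a large constant $C_0$, and let $h=\lfloor\log_2T\rfloor+1$.

For an interval $I$ of past rounds, write $\phi_I[j]=\eta\sum_{s\in I}\mathbf g_s[j]$. Amplitude estimation gives a routine $\mathtt{Est}(I,j,\alpha)$ that returns $\phi_I[j]$ within $\alpha$, except with probability $\delta_0$, in time

$$\tilde O(1+\eta|I|/\alpha). \tag{1}$$

We analyze the algorithm as though $\mathtt{Est}$ never errs. To justify this, rotate its output state, separately for each input, onto its normalized projection on the correct answers. This changes the unitary by $O(\sqrt{\delta_0})$ in operator norm. Our algorithm is cut off at the time bound of Theorem 2.3, so all these replacements together change its output law by at most $\delta/2$.

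The algorithm is a rejection sampler. Section 3.1 supplies the estimates used for acceptance, and Section 3.2 supplies the proposals.

### 3.1. Estimators with Gaussian error

Exponentiating the output of $\mathtt{Est}$ would introduce an unknown bias. We therefore convert it into an estimate whose error has a known law. The conversion uses a random budget: each refinement doubles the cost and halves our bound on the probability of reaching it.

**Procedure 1** $\mathtt{Gauss}(I,j,s)$, for $0<s\le1$

1. Draw $\mathbf z\sim\mathcal N(0,I_3)$ and $U$ uniform in $[0,1)$. Set $R=s\|\mathbf z\|_2$. The points $2R(\mathbb Z+U)$ cut the line into cells.
2. For $\alpha=1,\frac12,\frac14,\dots$:
   - If $\alpha\le\eta$, read all the gains of $j$ in $I$ and exit the loop.
   - Otherwise set $v\leftarrow\mathtt{Est}(I,j,\alpha)$, and exit the loop if $[v-\alpha,v+\alpha]$ lies in one cell.
3. Return the midpoint of the cell containing $\phi_I[j]$.

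#### 3.1.1. Analysis

**Lemma 3.1.** *The output has law $\mathcal N(\phi_I[j],s^2)$. The time is $\tilde O(1+\eta|I|/s)$ in expectation and $\tilde O(|I|)$ in the worst case.*

*Proof.* Given $R$, the position of $\phi_I[j]$ in its cell is uniform, so the error is uniform on $[-R,R]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence the error is distributed as $s\,\mathbf z[1]$.

There are $O(\log T)$ iterations. Iteration $\alpha$ costs $\tilde O(1+\min\{|I|,\eta|I|/\alpha\})$. Iteration $\alpha/2$ is reached only if $\phi_I[j]$ is within $2\alpha$ of a cut point. This has probability at most $\mathbf E[2\alpha/R]\le2\alpha/s$, because $\mathbf E[1/\|\mathbf z\|_2]=\sqrt{2/\pi}$. Summing over the iterations gives both time bounds. □

Set $\sigma^2=1/(8\ln(1/\delta_0))$. A *request* in round $t$ names an expert $j$ and asks for a noisy value of $\phi_t[j]$.

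**Lemma 3.2.** *Suppose at most $D=\tilde O(1)$ requests are made in each round, adaptively. They can be answered by $Y=\phi_t[j]+\xi$, where each $\xi\sim\mathcal N(0,\sigma^2)$ is independent of the gains and requests so far and of all earlier answers. With probability at least $1-\delta_0$, the total time is $\tilde O(T+\eta T\sqrt{nT})$.*

*Proof.* Let $s^2=\sigma^2/h$. For each completed dyadic interval $I$ and expert $j$, we generate on demand a stream of independent $\mathcal N(\phi_I[j],s^2)$ values, in batches of sizes $1,2,4,\dots$.

To make a batch of size $b$, draw $V\leftarrow\mathtt{Gauss}(I,j,s/\sqrt b)$ and independent $\xi_1,\dots,\xi_b\sim\mathcal N(0,s^2)$, with average $\bar\xi$. The values $V+\xi_r-\bar\xi$ are jointly Gaussian with mean $\phi_I[j]$ and covariance $s^2I_b$, as required.

To answer a request, split $[1,t-1]$ into at most $h$ dyadic intervals using the binary expansion of $t-1$. Add the next unused value from each corresponding stream. Then add independent Gaussian noise to bring the variance up to $\sigma^2$. Gains and requests depend on the streams only through values already used, so the answer has the stated law.

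An interval $I$ occurs in these decompositions in at most $|I|$ rounds. If $N_{I,j}$ values are used from stream $(I,j)$, then $\sum_jN_{I,j}\le D|I|$. By Lemma 3.1 and Cauchy–Schwarz, the conditional expected costs of all opened batches always sum to at most

$$\sum_{I,j}\tilde O\big(N_{I,j}+\eta|I|\sqrt{N_{I,j}}\big)\le\sum_I\tilde O\big(|I|+\eta|I|\sqrt{n|I|}\big)=\tilde O(T+\eta T\sqrt{nT}).$$

Here we used $\sum_I|I|\le hT$.

Let $X_r$ be the cost of the $r$-th batch and $\bar X_r$ its conditional expectation. We have $X_r\le B$ for some $B=\tilde O(T)$. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp(\sum_r(X_r-2\bar X_r)/B)$ is a supermartingale. Thus $\sum_rX_r\le2\sum_r\bar X_r+B\ln(1/\delta_0)$ with probability at least $1-\delta_0$. □

### 3.2. Proposing an expert

Divide the rounds into $P=\lceil T/k\rceil$ phases of length $k=\lfloor1/\eta\rfloor$, the last possibly shorter. Then $P\le3\eta T$ and $kP\le2T$. Let $\Phi_i,\mathbf q_i,\zeta_i$ be the values of $\phi_t,\mathbf p_t,\ln Z_t$ in the first round of phase $i$. Throughout that phase, and in the first round of the next,

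$$|\phi_t[j]-\Phi_i[j]|\le1,\qquad|\ln Z_t-\zeta_i|\le1,\qquad e^{-2}\le\mathbf p_t[j]/\mathbf q_i[j]\le e^2. \tag{2}$$

**Observing a window.** Given an expert $j$ and $b$ consecutive completed phases, estimate $\phi_I[j]$ within $1/(2h)$ for every dyadic block $I$ of phases contained in them. By (1) this takes time $\tilde O(b)$. Any run of these phases is a disjoint union of at most $2h$ such blocks. We thereby know the change of $\Phi[j]$ over every such run within $1$.

**Tracked experts.** At the start of phase $i$ the algorithm holds an estimate $\hat\zeta_i$ of $\zeta_i$. It adds a dummy expert $0$, with $\phi_t[0]=\Phi_i[0]=\hat\zeta_i$ during the phase and $\mathbf q_i[0]=e^{\hat\zeta_i-\zeta_i}$. The dummy is not counted in $Z_t$.

If $n\le T$, let $K_i=\{0,\dots,n\}$. Otherwise let $K_i$ consist of $0$ and the experts output before phase $i$. For each real expert in $K_i$ we store the estimates of all completed dyadic blocks. This costs $\tilde O(P)$ per expert over the entire run, and gives an estimate $\hat\Phi_i[j]$ within $1$ of $\Phi_i[j]$. We set $\hat\Phi_i[0]=\hat\zeta_i$.

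**Invariants.** Put $c=62\ln(n/\delta_0)/k$. Call phase $i$ *good* if all earlier phases are good and

$$|\hat\zeta_i-\zeta_i|\le2,\qquad\qquad\sum_{r\le i}\mathbf q_r[j]\le c\quad\text{for all }j\notin K_i. \tag{3}$$

**Levels.** Let $L=\lfloor\log_3P\rfloor+1$ and $\gamma_\ell=3^{L-\ell}$. At level $\ell$, partition the phases into consecutive blocks of length $3^\ell$, the last possibly shorter. Let $J_{i,\ell}$ consist of the phases $r\le i$ in the block containing $i$, and set

$$Q_{i,\ell}[j]=\sum_{r\in J_{i,\ell}}\mathbf q_r[j].$$

The next procedure produces decreasing upper bounds on $\mathbf q_i[j]$ at increasing cost.

**Procedure 2** Upper bounds $u_0(j)\ge\dots\ge u_L(j)$ in phase $i$

1. If $j\in K_i$, set every $u_\ell(j)$ to $\exp(\hat\Phi_i[j]-\hat\zeta_i+3)$ and stop.
2. Set $u_0(j)\leftarrow c$.
3. For $\ell=1,\dots,L$:
   - Observe the window to obtain $d_r$ within $1$ of $\Phi_r[j]-\Phi_i[j]$, for all $r\in J_{i,\ell}$.
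   - Set $\rho\leftarrow\sum_{r\in J_{i,\ell}}\exp(d_r-\hat\zeta_r+\hat\zeta_i)$.
   - Use $\mathtt{Est}$ to obtain $v$ within $\gamma_\ell$ of $\Phi_i[j]$.
   - Set $u_\ell(j)\leftarrow\min\{u_{\ell-1}(j),\ e^5c/\rho,\ \exp(v-\hat\zeta_i+\gamma_\ell+2)\}$.

Level $\ell$ looks accurately at the recent past and coarsely at the entire past. Its cost is $\tilde O(3^\ell+P/\gamma_\ell)=\tilde O(3^\ell)$. We shall continue past level $\ell$ only with probability $u_\ell/u_{\ell-1}$. The second moment of the resulting budget is governed by

$$M_i=nc+\sum_{\ell=0}^L9^\ell\mu_\ell,\qquad\mu_\ell=\sum_{j=0}^n\mathbf E[u_\ell(j)],$$

where the expectation is over Procedure 2 in phase $i$.

#### 3.2.1. Analysis

**Lemma 3.3.** *In a good phase, $\mathbf q_i[j]\le u_L(j)\le e^6\mathbf q_i[j]$ for all $j$. In particular, $1\le\mu_L=O(1)$. For $j\notin K_i$ and $\ell\ge1$,*

$$u_\ell(j)\le\frac{e^{10}c\,\mathbf q_i[j]}{\max\{Q_{i,\ell}[j],\ ce^{-2\gamma_\ell}\}}. \tag{4}$$

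*Proof.* For $j\in K_i$ the claim follows from the accuracy of $\hat\Phi_i$ and $\hat\zeta_i$.

Let $j\notin K_i$. Each exponent defining $\rho$ has error at most $5$, so $\rho$ is within a factor $e^5$ of $Q_{i,\ell}[j]/\mathbf q_i[j]$. Since $Q_{i,\ell}[j]\le c$ by (3),

$$\mathbf q_i[j]\le e^5c/\rho\le e^{10}c\,\mathbf q_i[j]/Q_{i,\ell}[j].$$

The last term in the minimum lies between $\mathbf q_i[j]$ and $e^{2\gamma_\ell+4}\mathbf q_i[j]$. Also $u_0(j)=c\ge\mathbf q_i[j]$. These bounds and $\gamma_L=1$ give the lemma. □

The next lemma is the source of the speedup. It holds for every sequence of gains.

**Lemma 3.4.** *The sum of $M_i$ over the good phases is $\tilde O(P^2(n/k+P))$.*

*Proof.* Fix an expert $j$, a level $\ell\ge1$ and a block of that level. The good phases of the block in which $j$ is untracked form an initial segment of it. Along this segment, $Q_{i,\ell}[j]$ is the running sum of $\mathbf q_i[j]$, and it never exceeds $c$.

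The function $x\mapsto1/\max\{x,ce^{-2\gamma_\ell}\}$ is nonincreasing. The right side of (4), summed over the segment, is therefore at most

$$e^{10}c\int_0^c\frac{dx}{\max\{x,ce^{-2\gamma_\ell}\}}=e^{10}c\,(1+2\gamma_\ell)\le3e^{10}c\,\gamma_\ell .$$

There are at most $\gamma_\ell$ blocks and $n$ experts. Untracked experts thus contribute $O(9^\ell nc\gamma_\ell^2)=O(nc\,9^L)$ to $\sum_iM_i$ at each level $\ell\ge1$. Their contribution at level $0$, together with the terms $nc$, is at most $2ncP$.

By Lemma 3.3, tracked experts contribute $O(1)$ to each $\mu_\ell$, hence $O(P9^L)$ in total. Finally, $3^L\le3P$ and $c=\tilde O(1/k)$. □

**Lemma 3.5.** *There is a routine $\mathtt{Propose}$ that, in a good phase, returns a pair $(j,u)$ satisfying*

$$\mathbf E[f(j,u)]=\frac1{\mu_L}\sum_{j'=0}^n\mathbf E\big[u_L(j')\,f(j',u_L(j'))\big] \tag{5}$$

*for every bounded $f$. With probability at least $1-\delta_0$ it takes time $\tilde O(\sqrt{M_i})$. If $n\le T$, it takes time $\tilde O(1)$. It needs $\tilde O(|K_i|)$ preprocessing time per phase.*

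*Proof.* Store the values $u_0(j)$, $j\in K_i$, in a search tree with partial sums. If $n\le T$, sampling from this tree gives (5). Assume $n>T$.

Let $M\ge M_{\min}:=nc+\sum_{j\in K_i}u_0(j)+9^L$, and note that $M_{\min}\le M_i$. Consider the following experiment.

- At level $0$, select each $j$ with probability $u_0(j)/M$, and fail with the remaining probability. This takes time $\tilde O(1)$, also in superposition. The tree handles $K_i$. With probability $nc/M$ we instead draw uniformly from $[n]$, failing if the result is in $K_i$.
- At level $\ell\ge1$, provided we have not failed, compute $u_\ell(j)$ and survive with probability $u_\ell(j)/u_{\ell-1}(j)$.

The ratios telescope. Thus level $\ell$ is survived with probability $\mu_\ell/M$, and conditioned on surviving level $L$, the pair $(j,u_L(j))$ has law (5).

Let $V_\ell$ perform level $\ell$ coherently, writing to fresh registers and using earlier registers only as controls. Set $\mathcal C_0=V_0$. Let $\mathcal C_\ell$ consist of one amplification step for $\mathcal C_{\ell-1}$, with survival as the flag, followed by $V_\ell$. Including the reflections,

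$$\mathrm{time}(\mathcal C_\ell)\le3\,\mathrm{time}(\mathcal C_{\ell-1})+\tilde O(3^\ell),$$

so $\mathcal C_L$ takes time $\tilde O(3^L)$.

By induction, the surviving component of $\mathcal C_\ell|0\rangle$ is a scalar multiple of the unamplified one. Its squared norm is

$$a_\ell=\frac{9^\ell\mu_\ell}M\prod_{r<\ell}\Big(1-\frac43a_r\Big)^2\le\frac{9^\ell\mu_\ell}M .$$

If $M\ge6M_i$, then $\sum_ra_r\le1/6$, and the product is at least $1-\frac83\cdot\frac16>\frac12$. Hence $a_L\ge9^L/(2M)$.

The routine tries $M=M_{\min},2M_{\min},4M_{\min},\dots$. For each value it amplifies $\mathcal C_L$ with the guessed lower bound $9^L/(2M)$, in time $\tilde O(\sqrt M)$. It returns the first surviving outcome. This outcome has law (5) whichever $M$ produced it. With probability at least $1-\delta_0$, it is obtained while $M\le12M_i$. □

### 3.3. The sampler

In round $t$ of phase $i$, the routine $\mathtt{Draw}$ repeats the following trial until it accepts, and then returns $j$:

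> Obtain $(j,u)$ from $\mathtt{Propose}$. Obtain $Y\sim\mathcal N(\phi_t[j],\sigma^2)$ from Lemma 3.2, or directly if $j=0$. Accept with probability $\min\{1,\ e^{Y-\hat\zeta_i-4}/u\}$.

The division by $u$ cancels the probability of having survived all the levels.

**Algorithm 3** QHedge

1. Set $\hat\zeta_1\leftarrow\ln n$.
2. For $i=1,\dots,P$:
   - Update $K_i$, its stored estimates, and the search tree.
   - In the first round of the phase, run $\mathtt{Draw}$ $O(\log(1/\delta_0))$ times. Let $\hat\pi$ be the fraction of zeros, and set $\hat\zeta_{i+1}\leftarrow\hat\zeta_i+\ln\frac{1-\hat\pi}{\hat\pi}$.
   - In every round $t$ of the phase, run $\mathtt{Draw}$ until it returns $j\ne0$, and output $j_t=j$.

If the time bound of Theorem 2.3 is exceeded, or if $\hat\pi\in\{0,1\}$, the algorithm outputs expert $1$ from then on.

#### 3.3.1. Analysis

Below, "the past" excludes unused stream values and the internal randomness of $\mathtt{Gauss}$.

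**Lemma 3.6.** *In a good phase, conditioned on the past, a trial accepts a nonzero index with probability $\Omega(1)$. The output of $\mathtt{Draw}$ has law proportional to $\kappa_je^{\phi_t[j]}$ on $\{0,\dots,n\}$, where all $\kappa_j\in[1-\delta_0,1]$.*

*Proof.* By (5), a trial accepts the index $j$ with probability

$$\frac1{\mu_L}\mathbf E\min\big\{u_L(j),\ e^{\phi_t[j]-\hat\zeta_i-4+\xi}\big\},\qquad\xi\sim\mathcal N(0,\sigma^2).$$

By (2), (3) and Lemma 3.3, we have $e^{\phi_t[j]-\hat\zeta_i}\le e^3u_L(j)$. The minimum therefore equals its second term whenever $\xi\le1$. Hence the probability is $\kappa_je^{\phi_t[j]-\hat\zeta_i-4+\sigma^2/2}/\mu_L$, where

$$1\ge\kappa_j\ge e^{-\sigma^2/2}\,\mathbf E[e^\xi\mathbf 1\{\xi\le1\}]=\Pr[\xi+\sigma^2\le1]\ge1-e^{-1/(8\sigma^2)}=1-\delta_0 .$$

The sum of these probabilities over $j\in[n]$ is $\Omega(1)$, since $Z_t\ge e^{\hat\zeta_i-3}$ and $\mu_L=O(1)$. □

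*Proof (of Theorem 2.3).* Run the algorithm without the time limit, and stop it at the first phase that is not good. By Lemma 3.6, each output has conditional law within $\delta_0$ of $\mathbf p_t$. We can therefore couple the run with Hedge so that the transcripts agree until the stop, except with probability $T\delta_0$.

*The normalizers.* We have $\hat\zeta_1=\zeta_1$. In the first round of a good phase, let $\pi$ be the probability that $\mathtt{Draw}$ returns $0$. Lemma 3.6 gives $\pi\in[0.1,0.9]$ and

$$\ln\frac{1-\pi}\pi=\zeta_i-\hat\zeta_i+O(\delta_0).$$

By Hoeffding's inequality, $|\hat\pi-\pi|\le0.01$ except with probability $\delta_0$. In that case $\hat\zeta_{i+1}$ is within $1$ of $\zeta_i$, and hence within $2$ of $\zeta_{i+1}$.

*The untracked experts.* These exist only when $n>T$. Under Hedge, for each $j$ the process

$$\mathbf 1\{j\notin\{j_1,\dots,j_t\}\}\cdot\exp\Big(\sum_{s\le t}\mathbf p_s[j]\Big)$$

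is a nonnegative supermartingale, because $(1-p)e^p\le1$. Apply the maximal inequality and a union bound. With probability at least $1-\delta_0$, at all times every expert not yet output has total probability at most $\ln(n/\delta_0)$.

For $j\notin K_i$, (2) then gives $\sum_{r<i}\mathbf q_r[j]\le e^2\ln(n/\delta_0)/k$. If $i\ge2$, we also have $\mathbf q_i[j]\le e^2\mathbf q_{i-1}[j]$, and $e^2(1+e^2)<62$. If $i=1$, we have $\mathbf q_1[j]=1/n\le1/k$. In both cases (3) follows. All phases are therefore good, except with probability $O(T\delta_0)$.

*The running time.* Except with probability $\tilde O(T\delta_0)$, every round makes $\tilde O(1)$ trials and the time bounds of Lemmas 3.2 and 3.5 hold. The noisy values then cost $\tilde O(T+\eta T\sqrt{nT})$. Tracking and preprocessing cost $\tilde O(P\min\{n,T\})\le\tilde O(P\sqrt{nT})$.

If $n\le T$, the proposals cost $\tilde O(T)$. If $n>T$, Cauchy–Schwarz and Lemma 3.4 bound their cost by

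$$\tilde O\Big(k\sum_i\sqrt{M_i}\Big)\le\tilde O\Big(k\sqrt{P^3(n/k+P)}\Big)=\tilde O\big(P\sqrt{kP(n+kP)}\big)=\tilde O(P\sqrt{nT}).$$

Since $P\le3\eta T$, the time limit is not reached. For large $C_0$, all exceptional probabilities sum to at most $\delta/2$. Adding the error from idealizing $\mathtt{Est}$ completes the proof. □

## 4. Regret and equilibria

Since QHedge reproduces the transcript of Hedge, the classical reductions apply directly (see Cesa-Bianchi & Lugosi, 2006).

*Proof (of Theorem 2.4).* Hedge satisfies

$$\max_j\sum_t\mathbf g_t[j]-\sum_t\mathbf p_t^\top\mathbf g_t\le\frac{\ln n}\eta+\frac{\eta T}2 .$$

By Azuma's inequality, $\sum_t(\mathbf p_t^\top\mathbf g_t-\mathbf g_t[j_t])\le\sqrt{2T\ln(2/\delta)}$ with probability at least $1-\delta/2$. If $T\ge\ln n$, apply Theorem 2.3 with $\eta=\sqrt{(\ln n)/T}$ and error $\delta/2$. Otherwise the trivial regret bound $2T$ suffices. This proves part 1.

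For part 2, run two independent learners, with outputs $i_t\in[m]$ and $j_t\in[n]$. Give them the gains $-A[\cdot,j_t]$ and $A[i_t,\cdot]$, respectively. A gain query costs $O(1)$ memory accesses and queries to $A$. If $\mathbf x,\mathbf y$ are the empirical distributions of the outputs, then

$$\max_j(\mathbf x^\top A)[j]-\min_i(A\mathbf y)[i]$$

equals the sum of the two regrets divided by $T$. It suffices to take $T=O(\varepsilon^{-2}\log((m+n)/\delta))$.

For part 3, give each player a learner whose gains are its payoffs against the others' current actions. Use failure probability $\delta/\nu$ and $T=O(\varepsilon^{-2}\log(\nu n/\delta))$. Under the empirical distribution of joint actions, no player gains more than $\varepsilon$ by switching to a fixed action. This is the definition of an $\varepsilon$-coarse correlated equilibrium. □

Combining the reduction in part 2 with Theorem 2.2 shows that part 1 is also optimal. When $n\ge T\,\mathrm{polylog}(n)$, any learner that attains regret $\tilde O(\sqrt T)$ with probability $5/6$ makes $\tilde\Omega(T\sqrt n)$ queries.

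## 5. Proofs of the lower bounds

Both proofs hide a set of slightly biased columns, as Chen & de Wolf (2021) do for the Lasso.

**Lemma 5.1.** *Let $N$ be even and $1\le w\le n/2$. Suppose every column of $X\in\{\pm1\}^{N\times n}$ sums to $0$ or $2$, and let $W$ be the set of columns with sum $2$. Distinguishing $|W|=w$ from $|W|=w+1$ with probability $2/3$ requires $\Omega(N\sqrt{nw})$ queries.*

*Proof.* We use the following case of the adversary bound (Ambainis, 2002). Suppose every input of one kind has at least $a$ inputs of the other kind at Hamming distance one, and conversely at least $a'$. Then $\Omega(\sqrt{aa'})$ queries are necessary. Here $a=(n-w)N/2$ and $a'=(w+1)(N/2+1)$. □

*Proof (of Theorem 2.1).* Let $b=\lceil\ln(100nT)/(2\eta)\rceil$ and $w=\lfloor T/(16\ln T)\rfloor$. Let $N$ be the largest even integer with $Nb\le T/2$, so that $N=\Omega(\eta T/\ln n)$. Present each row of $X$ as a gain vector $b$ times, and use zero gains afterwards.

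In the remaining rounds, of which there are at least $T/2$, members of $W$ have equal weights of at least $100nT$. All other experts have weight $1$. Hedge outputs a nonmember in these rounds with probability at most $0.01$. It misses a given member with probability at most $\exp(-T/(4(w+1)))\le T^{-2}$.

The outputs of a sampler with error $1/10$ therefore determine $W$ with probability at least $2/3$. Lemma 5.1 gives the result. □

*Proof (of Theorem 2.2).* Replacing $A$ by $-A^\top$ if necessary, assume $n\ge m$. Put

$$N=2\lfloor1/(16\varepsilon)\rfloor,\qquad\beta=2/N\in[16\varepsilon,1],\qquad w=\lceil C_1\beta^{-2}\ln n\rceil,$$

where $C_1$ is a large constant. Given $X$ as in Lemma 5.1, permute its columns at random, and independently permute the entries within each column. Append $m-N$ rows with entries $\beta+G[i,j]$, where the $G[i,j]$ are independent random signs. Call the resulting matrix $B$.

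Run the solver on $A=B/2$ to obtain $(\mathbf x,\mathbf y)$. Draw $w$ columns from $\mathbf y$, and let $\hat{\mathbf y}$ be their empirical distribution. Each of the following events has probability at least $0.99$.

1. The uniform distribution on $W$ earns at least $7\beta/8$ against every row of $B$. Indeed, in each row the entries indexed by $W$ are independent with mean $\beta$, so Hoeffding's inequality and a union bound apply.
2. $\|B\hat{\mathbf y}-B\mathbf y\|_\infty\le\beta/4$, again by Hoeffding's inequality.
3. For every empirical distribution $\mathbf v$ of $w$ columns, some appended row has $(G\mathbf v)[i]\le-\|\mathbf v\|_2/2$. For a fixed $\mathbf v$, the fourth moment of $(G\mathbf v)[i]$ is at most $3\|\mathbf v\|_2^4$. By symmetry and the Paley–Zygmund inequality, each row succeeds with probability at least $3/32$. The total failure probability is at most $n^we^{-3(m-N)/32}\le0.01$.

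With probability at least $1/2$, these events hold and the solver succeeds. In that case

$$\min_i(B\hat{\mathbf y})[i]\ge7\beta/8-2\varepsilon-\beta/4\ge\beta/2 .$$

Averaging the first $N$ rows gives $\hat{\mathbf y}(W)\ge1/2$. Event 3 gives $\|\hat{\mathbf y}\|_2\le\beta$. By Cauchy–Schwarz, the support of $\hat{\mathbf y}$ contains at least $1/(4\beta^2)=\Omega(|W|/\ln n)$ members of $W$.

The random permutations make the members of $W$ exchangeable, so each is collected with probability $\Omega(1/\ln n)$. Thus $O(\ln^2n)$ independent repetitions collect all of $W$ with probability at least $0.9$. Reading every collected column then determines $|W|$.

If the solver makes $q$ queries, Lemma 5.1 yields

$$(q+Nw)\ln^2n=\Omega(N\sqrt{nw}).$$

For large $C$, the term $Nw\ln^2n$ is at most half of the right side. Hence $q=\Omega(\sqrt n/(\varepsilon^2\ln^{3/2}n))$. □

## 6. Conclusions and Open Questions

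A random observation budget lets a quantum learner follow Hedge with a quadratic saving in the number of experts and no polynomial loss in the horizon. Up to logarithmic factors, this determines the time and query complexity of dynamic Gibbs sampling, regret minimization and zero-sum games in high dimension.

Our upper bounds hold in all dimensions. We do not claim that they are optimal when $n$ is below $T$, or when a dimension of the game is below roughly $1/\varepsilon^2$. It also remains open whether time $\tilde O(\sqrt n)$ can be guaranteed in every individual round.

Another direction is matrix multiplicative weights. Our argument uses the fact that an expert's old gains cancel in the ratio of two recent weights, and this cancellation fails for noncommuting gains.

## References

- Ambainis, A. Quantum lower bounds by quantum arguments. *JCSS*, 2002.
- Ambainis, A. Variable time amplitude amplification and quantum algorithms for linear algebra problems. *STACS*, 2012.
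- Ambainis, A., Kokainis, M., and Vihrovs, J. Improved algorithm and lower bound for variable time quantum search. *TQC*, 2023.
- van Apeldoorn, J. and Gilyén, A. Quantum algorithms for zero-sum games. Preprint, 2019.
- *Approximate Nash equilibria in zero-sum games via Heisenberg-scaling quantum estimation.* arXiv:2612.39580, 2026.
- Bouland, A., Getachew, Y., Jin, Y., Sidford, A., and Tian, K. Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. *ICML*, 2023.
- Brassard, G., Høyer, P., Mosca, M., and Tapp, A. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 2002.
- Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games.* 2006.
- Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. Online learning of noisy data. *IEEE Trans. Information Theory*, 2011.
- Chen, Y. and de Wolf, R. Quantum algorithms and lower bounds for linear regression with norm constraints. arXiv:2110.13086, 2021.
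- Cohen, M., Musco, C., and Pachocki, J. Online row sampling. *APPROX*, 2016.
- Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. Differential privacy under continual observation. *STOC*, 2010.
- Gao, M., Ji, Z., Li, T., and Wang, Q. Logarithmic-regret quantum learning algorithms for zero-sum games. *NeurIPS*, 2023.
- Grigoriadis, M. and Khachiyan, L. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.
- Hamoudi, Y. Preparing many copies of a quantum state in the black-box model. *Physical Review A*, 2022.
- Hazan, E. and Koren, T. Linear regression with limited observation. *ICML*, 2012.
- Hegazy, M. and Li, C. T. Randomized quantization with exact error distribution. *ITW*, 2022.
- Li, T., Chakrabarti, S., and Wu, X. Sublinear quantum algorithms for training linear and kernel-based classifiers. *ICML*, 2019.
- Li, T., Wang, X., and Zhang, Y. Near-optimal quantum algorithms for computing (coarse) correlated equilibria of general-sum games. *NeurIPS*, 2025.
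- Rebentrost, P., Hamoudi, Y., Ray, M., Wang, X., Yang, S., and Santha, M. Quantum algorithms for hedging and the learning of Ising models. *Physical Review A*, 2021.
- Senge, S. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, 2026.
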